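# Near-Optimal LLM Tampering Detection: Finite-Sample Guarantees Under Hidden Sampling Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing guarantee for black-box tamper detection under hidden temperature, logit bias and truncation is asymptotic. The false-positive rate (FPR) tends to zero for each fixed configuration, and a true-positive rate (TPR) guarantee is available only under a prior on the tampering. We construct the *Cycle Test*, whose FPR is at most any chosen α, uniformly over the hidden parameters and however long the audit runs. On any distribution of prompts, it detects every provider whose first-token distributions are ε-far from all that such parameters could explain. It uses Õ(V/ε + K/ε²) queries, where V is the vocabulary size and K ≤ V is the effective number of tokens served per prompt. This bound does not depend on the number of prompts, the logits, the hidden parameters or the smallest token probability. We prove that it is optimal up to logarithmic factors, among all adaptive tests, whenever 2 ≤ K ≤ max(√V, εV).

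## 1 Introduction

**Problem context.** A customer of an open-weights LLM API can run the advertised model locally but cannot inspect the provider's decoder. A discrepancy between local and served outputs may indicate substitution, fine-tuning, prompt injection or quantization. It may also come from an ordinary sampling setting. An audit has to tell these explanations apart on a finite budget.

The closest work is Anonymous (2026), which we call the *source paper*. It observes that probability ratios between surviving tokens are unaffected by truncation, and it builds two tests on this fact, the Temperature Test and the Logit Bias Delta Test. Its main guarantee, Theorem 2, says that their FPR vanishes in the limit under seventeen hidden standard sampling parameters. Its TPR result assumes an absolutely continuous prior. It leaves finite-sample complexity and the extent of possible spoofing open.

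Other audits treat narrower null hypotheses. Gao et al. (2025), Zhu et al. (2026) and Bortolato (2026) compare an API with specified reference distributions. RESF allows an unknown temperature (Hu et al., 2025). IRIS includes sequential tests (Zhang et al., 2026), although the source paper notes that temperature changes can raise its FPR substantially. API-TAIL fits a temperature and calibrates on a finite pool of decoder configurations (Mei et al., 2026). To our knowledge, none of these gives finite-sample FPR and worst-case TPR guarantees under arbitrary hidden logit bias and truncation.

When all logits are zero, our problem becomes a test of Luce's choice model with hidden choice sets. For known choice sets and passive sampling, Seshadri and Ugander (2020) prove lower bounds that grow with the total size of the sets. Georgakopoulos and Tyros (2016) test pairwise comparisons on complete graphs, and Makur and Singh (2024) treat known graphs under expansion assumptions. Checking consistency around cycles is classical in this area; see Jiang et al. (2011). Our comparison graph is hidden and arbitrary, and some of its edges may be extremely expensive to measure.

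**Contributions.** We strengthen the source paper's guarantees as follows.

| | Source paper | This paper |
|---|---|---|
| Hidden truncation | Standard rules | Any rule, separately for each prompt |
| FPR | Tends to 0 for each configuration | At most α, uniformly and at all times |
| TPR | In the limit, almost surely under a prior | At least 1−δ against every ε-far provider |
| Prompts | Chosen to share token pairs | Any distribution |
| Queries | No bound | Õ(V/ε + K/ε²) |
| Lower bound | None | Ω̃(V/ε + min(K,√V)/ε²) |

The test uses three further ideas from earlier work: Huber's (2013) gamma waiting-time estimator, Räcke's (2008) derivation of low-congestion routings from tree embeddings, and Levin's allocation of work across precision levels (see Goldreich, 2014).

## 2 Problem Setting

### 2.1 Threat Model

Let 𝒱 be a vocabulary of size V ≥ 3. Let μ be a distribution with full support on a countable set of contexts. It may describe a few probes or all of a user's traffic. The auditor can draw contexts from μ and compute the expected model's logits z_x(t).

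A *provider* is a family p = (p_x) of distributions on 𝒱. Querying x returns an independent first token with law p_x. The auditor chooses queries adaptively and sees only the returned tokens.

### 2.2 Threat Model Discussion

Fixed reply distributions and independent replies are part of the source paper's definition of an untampered configuration. Its TPR theorem assumes them of tampered configurations too, as we do. This permits random routing among models and tampering that depends on the prompt. It excludes a provider that reacts to the history of the audit.

### 2.3 Standard Sampling Parameters

At the first output position, the source paper's seventeen parameters act in four ways:

1. Temperature rescales the logits.
2. Logit bias adds a fixed vector to them.
3. Frequency, presence and repetition penalties alter tokens that occur in the context.
4. The remaining rules remove tokens or, in the case of stop strings, may turn them into an empty reply.

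We count the empty reply as an element of 𝒱. Each context has a known set H_x of *exempt* tokens. To cover the standard parameters, take H_x to consist of the empty reply and the tokens occurring in x. Our upper bounds hold for any choice of these sets.

## 3 Definitions and Conventions

**Benign providers.** A provider is *benign* if there are β ≥ 0, b ∈ ℝ^𝒱 and real numbers a_x such that

$$\ln p_x(t)=\beta z_x(t)+b(t)+a_x\qquad\text{whenever } t\notin H_x \text{ and } p_x(t)>0. \tag{1}$$

The supports and the probabilities of exempt tokens are unrestricted. Proposition 4 shows that every untampered configuration is benign.

**Tampering distance.** With TV denoting total variation distance, set

$$\operatorname{dist}(p)=\inf_{q\text{ benign}}\ \mathbb E_{x\sim\mu}\operatorname{TV}(p_x,q_x).$$

**Width.** Let κ = C₀ ln V, where C₀ ≥ 1 is the absolute constant of Lemma 6. A provider has *width at most K at scale ε* if there are sets A_x, unknown to the auditor, with

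$$\mathbb E_x|A_x|\le K,\qquad \mathbb E_x\,p_x(\mathcal V\setminus A_x)\le \frac{\varepsilon}{2560\kappa}.$$

At every scale, a provider using top-k has width at most k, and every provider has width at most V.

**Edges and walks.** An *edge* e = (x,u,v) consists of a context and two distinct non-exempt tokens of positive probability under p_x. Put

$$y_e=\ln\frac{p_x(v)}{p_x(u)},\qquad \zeta_e=z_x(v)-z_x(u),\qquad s_e=\frac1{p_x(u)}+\frac1{p_x(v)}.$$

Traversing e from v to u negates y_e and ζ_e. For a closed walk C, let ℓ(C) be its number of steps. Let Y(C), Z(C) and S(C) be the sums of y, ζ and s over those steps. All four quantities are zero for the empty walk. The auditor knows ℓ and Z, but not Y or S.

## 4 Guarantees of the Detection Method

### 4.1 Core Formal Guarantees

**Theorem 1 (Finite-sample FPR and TPR).** *Let K ≥ 1 and ε, α, δ ∈ (0,1/2]. The Cycle Test has the following properties for every μ, z and H.*

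*(i) **FPR.** It flags any benign provider, of any width, with probability at most α.*

*(ii) **TPR.** It flags with probability at least 1−δ any provider that has dist(p) ≥ ε and width at most K at scale ε.*

*(iii) **Cost.** With Λ = ln((ln V)/ε), its number of queries is always at most an absolute constant times*

$$\ln\frac1\delta\left[\frac V\varepsilon\ln\frac1\varepsilon+\frac{K\ln^2V}{\varepsilon^2}\,\Lambda\left(\Lambda+\ln\frac{\ln(2/\delta)}{\alpha}\right)\right].$$

The proof is in Section 6. The auditor need not choose K, ε or a budget in advance.

**Theorem 2 (Open-ended auditing).** *For each α ∈ (0,1/2], a single sequential test has the following properties.*

*(i) The probability that it ever flags a benign provider is at most α.*

*(ii) Let K and 1/ε be powers of two for which the hypotheses of Theorem 1(ii) hold. For δ ∈ (0,1/2], put n = (V/ε + K/ε²) ln(2/δ). With probability at least 1−δ, the test flags the provider within n·polylog(n/α) queries.*

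*(iii) It almost surely flags every provider with dist(p) > 0. Conversely, no test satisfying (i) flags a provider with dist(p) = 0 with probability greater than α.*

The proof is in Appendix A.3.

### 4.2 Optimality

**Theorem 3 (Adaptive lower bound).** *There are absolute constants c, V₀ > 0 with the following property. Let V ≥ V₀, 2 ≤ K ≤ V and ε ≤ c. Any adaptive test satisfying Theorem 1(i)–(ii) with α = δ = 1/10 has worst-case query count at least*

$$\frac{c}{\ln V}\left(\frac V\varepsilon+\frac{\min(K,\sqrt V)}{\varepsilon^2}\right).$$

*This holds even when μ is known and no token is exempt.*

The two terms are proved in Appendices A.4 and A.5.

**Remark.** Theorems 1 and 3 match up to logarithms when K ≤ √V. They also match when K ≤ εV, since V/ε then dominates.

## 5 Theoretical Properties of Benign Model Configurations

### 5.1 Closed-Walk Invariance

**Proposition 4.** *(i) Every configuration that is untampered in the source paper's sense is benign. (ii) If p satisfies (1), then Y(C) = βZ(C) for every closed walk C.*

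*Proof.* Part (i) is the observation behind Theorem 4 of the source paper. Initially each logit has the form βz_x(t) + b(t) + a_x. Consider the surviving non-exempt tokens. Temperature rescales the three terms, bias changes b, and renormalization changes a_x. Penalties do not affect these tokens. Thus the form persists under any order of operations.

For (ii), equation (1) gives y_e = βζ_e + b(v) − b(u). The bias terms telescope around C. □

**Remark.** For one token pair, the source paper's temperature estimator targets Z(C)/Y(C) on a walk of length two. Longer walks remove the need for two prompts to share a pair of tokens.

### 5.2 Log-Ratio Estimation

The source paper names two obstacles to a finite-sample analysis: the unknown token probabilities and the error of normal approximation. A two-token version of Huber's estimator avoids both, for any provider.

A *race of order r* on (x,u,v) queries x until both u and v have appeared r times. Before each reply, the auditor advances a simulated clock by an independent Exp(1) amount. Let τ_u and τ_v be the clock readings at the r-th appearances. The race returns ln(τ_u/τ_v).

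**Lemma 5.** *Let L ≥ 1 and j ≥ 0 be integers, and let r = 2^j L. Run an independent race of order r on each step of C, and let Ŷ be the sum of the outputs. The expected number of queries is at most rS(C), and*

$$\Pr\left(|\widehat Y-Y(C)|>4\sqrt{\ell(C)2^{-j}}\right)\le 2e^{-L}.$$

*Proof.* Seeing t a total of r times takes r/p_x(t) queries on average. This gives the cost bound.

By Poisson thinning, the appearances of u and v form independent Poisson processes of rates p_x(u) and p_x(v). The error of one race is therefore exactly ln(G/G′), where G and G′ are independent Gamma(r,1) variables. For |λ| ≤ r/2, Euler's product gives

$$\mathbb E(G/G')^\lambda=\frac{\Gamma(r+\lambda)\Gamma(r-\lambda)}{\Gamma(r)^2}=\prod_{i\ge0}\left(1-\frac{\lambda^2}{(r+i)^2}\right)^{-1}\le e^{4\lambda^2/r}.$$

Here we used −ln(1−a) ≤ 2a for 0 ≤ a ≤ 1/4, and Σ_i (r+i)^{−2} ≤ 2/r.

The empty walk is trivial, so let ℓ = ℓ(C) ≥ 1. Put w = 4√(ℓ2^{−j}) and λ = wr/(8ℓ) ≤ r/2. Chernoff's bound makes each tail at most exp(4ℓλ²/r − λw) = e^{−L}. □

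## 6 A Concrete Tamper-Detection Test

Discovering an edge is much cheaper than measuring it. The test therefore discovers a large graph and measures only some closed walks in it. These walks must expose any inconsistency. They must also avoid overusing any edge, because the auditor does not know which edges are expensive.

### 6.1 The Cycle Test

To *sample an edge*, draw x from μ and query it to obtain u. If u is exempt, return *void*. Otherwise query x until a non-exempt token v appears. Return (x,u,v) if v ≠ u, and void otherwise.

Write ω_x = p_x(𝒱∖H_x). The search for v occurs with probability ω_x and then costs 1/ω_x on average. Sampling an edge thus takes at most two queries in expectation.

Define the loss

$$g_{\beta,b}(e)=\min\{1,\ |y_e-\beta\zeta_e-b(v)+b(u)|\},$$

and put g = s = 0 on void samples.

**Lemma 6 (Low-congestion walks).** *There is an absolute constant C₀ ≥ 1 such that the following holds with κ = C₀ ln V. Given samples e₁,…,e_N, one can construct, from their endpoints alone, a distribution 𝒟 on closed walks such that:*

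*(a) each e_i is traversed at most κ/N times in expectation;*

*(b) for every β,*

$$\mathbb E_{C\sim\mathcal D}\min\{1,|Y(C)-\beta Z(C)|\}\ge\inf_b\frac1N\sum_{i=1}^N g_{\beta,b}(e_i).$$

The proof is in Appendix A.1.

A *round at level α′* uses the following parameters, where C₁ is a large absolute constant:

$$N=\left\lceil \frac{C_1V\ln(1/\varepsilon)}{\varepsilon}\right\rceil,\qquad D=\frac{2560\kappa K}{\varepsilon},\qquad J=\left\lceil\log_2\frac{2^{15}\kappa}{\varepsilon^2}\right\rceil,$$

$$M=2^{J+5},\qquad L=\left\lceil\ln\frac{2M}{\alpha'}\right\rceil.$$

1. **Discover.** Sample N edges independently and construct 𝒟.
2. **Measure.** Perform M independent trials. In each, draw C from 𝒟. Independently draw j ∈ {0,…,J} with Pr(j ≥ i) = 2^{−i} for 0 ≤ i ≤ J. Run races of order r = 2^j L along C, allowing at most rD queries in total. If they finish, record
$$I=\left\{\beta\ge0:\ |\widehat Y-\beta Z(C)|\le4\sqrt{\ell(C)2^{-j}}\right\}.$$
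Otherwise record I = [0,∞).
3. **Decide.** Flag the provider if the M intervals have no common point.

The round ends without a flag if Step 1 would exceed 20N queries, or if Step 2 would exceed 400κKML(J+1) queries. We call these the *overall caps*.

The Cycle Test runs ⌈log₂(1/δ)⌉ independent rounds at level α′ = α/⌈log₂(1/δ)⌉. It flags the provider if any round does.

*Proof of Theorem 1(i) and (iii).* Suppose p satisfies (1), and imagine every race continued to completion. By Proposition 4, an interval can exclude the true β only if the error event of Lemma 5 occurs. A round therefore flags with probability at most 2Me^{−L} ≤ α′. A union bound over the rounds proves (i).

Part (iii) follows from the overall caps, since M = O(κ/ε²), J = O(Λ) and L = O(Λ + ln(1/α′)). □

### 6.2 Worst-Case TPR

We need two more lemmas. The first is proved in Appendix A.2.

**Lemma 7 (The sample witnesses tampering).** *Under the hypotheses of Theorem 1(ii), with probability at least 0.8 the sampled edges satisfy both*

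$$\inf_{\beta\ge0,\,b}\frac1N\sum_i g_{\beta,b}(e_i)\ge\frac\varepsilon8\qquad\text{and}\qquad\frac1N\sum_i\min(s_{e_i},D)\le40K. \tag{2}$$

**Lemma 8.** *Let I ⊆ [0,∞) be a random closed interval, possibly empty or unbounded. Suppose Pr(β ∉ I) ≥ q > 0 for every β ≥ 0. Then M independent copies have a common point with probability at most 2e^{−Mq/2}.*

*Proof.* Let a = min I, with a = ∞ when I is empty. If Pr(a = ∞) ≥ q/2, the claim is immediate. Otherwise

$$\beta^*=\inf\{\beta\ge0:\Pr(a>\beta)\le q/2\}$$

is finite. It satisfies Pr(a > β\*) ≤ q/2 and Pr(a ≥ β\*) ≥ q/2.

The second inequality says that I ⊆ [β\*,∞) with probability at least q/2. The first, together with Pr(β\* ∉ I) ≥ q, shows that I ⊆ [0,β\*) with probability at least q/2. Both events occur among the copies except with probability 2e^{−Mq/2}, and then the intersection is empty. □

*Proof of Theorem 1(ii).* Consider one round, at first without the overall caps, and condition on edges satisfying (2). Lemma 6(a) gives

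$$\mathbb E\,\ell(C)\le\kappa,\qquad \mathbb E\min(S(C),D)\le40\kappa K. \tag{3}$$

By Markov's inequality, Pr(S(C) > D/4) ≤ 160κK/D = ε/16.

Fix β ≥ 0 and define

$$h=\min\{1,|Y(C)-\beta Z(C)|\}\,\mathbf 1\{S(C)\le D/4\},\qquad X=\frac{h^2}{64\,\ell(C)},$$

with X = 0 for the empty walk. Lemma 6(b) and (2) give 𝔼h ≥ ε/16. By Cauchy–Schwarz,

$$\mathbb EX\ge\frac{(\mathbb Eh)^2}{64\,\mathbb E\ell(C)}\ge\frac{\varepsilon^2}{2^{14}\kappa}\ge2\cdot2^{-J}.$$

If 2^{−J} < X, then the least i with 2^{−i} < X satisfies 1 ≤ i ≤ J and 2^{−i} ≥ X/2. In all cases, therefore, Pr(2^{−j} < X | C) ≥ (X − 2^{−J})/2. Averaging gives Pr(2^{−j} < X) ≥ 2^{−J−1}.

Condition on C and j with 2^{−j} < X. Then S(C) ≤ D/4, and w = 4√(ℓ(C)2^{−j}) satisfies 2w < h. By Lemma 5 and Markov's inequality, the races exceed rD queries with probability at most 1/4. Their error exceeds w with probability at most 2e^{−L} ≤ 1/4. If neither happens, then |Ŷ − βZ(C)| > w and β ∉ I.

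Hence Pr(β ∉ I) ≥ 2^{−J−2} for every β ≥ 0. By Lemma 8, the round fails to flag with probability at most 2e^{−4} < 0.04.

Now restore the overall caps. Step 1 has expected cost at most 2N. Since 𝔼2^j = J/2 + 1, equation (3) bounds the conditional expected cost of Step 2 by 40κKML(J+1). Each cap thus adds at most 0.1 to the failure probability. A round flags with probability at least 1 − 0.2 − 0.04 − 0.2 > 1/2, and repetition gives 1−δ. □

### 6.3 On Adversarial Spoofing

Theorem 2(iii) settles spoofing for providers with fixed reply distributions. Such a provider can escape with positive probability exactly when dist(p) = 0. This proves a version of the conclusion suggested in Appendix F of the source paper, with no coverage assumption.

It also shows that the Cycle Test detects strictly more such providers than the source paper's two tests. The limiting statistics of those tests vanish on benign providers and are continuous wherever they are defined. They therefore vanish when dist(p) = 0, provided μ includes their contexts.

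For strictness, take z = 0, no exempt tokens, and three contexts supported on the ordered pairs (t₁,t₂), (t₂,t₃) and (t₃,t₁). Give each pair probabilities (1/3, 2/3). No two contexts share a pair, so neither earlier test can be formed. The triangle has Y = 3 ln 2 and Z = 0, so dist(p) > 0 and the open-ended Cycle Test flags it almost surely.

## 7 Conclusion

Hidden temperature, logit bias and truncation permit uniform finite-sample FPR control together with detection of every ε-far provider. The cost does not depend on the number of prompts, and it is Θ̃(V/ε + K/ε²) for 2 ≤ K ≤ max(√V, εV).

The optimal rate for larger K remains open, as does detection of providers that react to the audit. Changes confined to truncation or to exempt tokens count as benign here. Our bounds concern query counts: we have not optimized the large constants or the local computation, and we report no experiments.

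## A Deferred Proofs

### A.1 Proof of Lemma 6

We use the theorem of Fakcharoenphol, Rao and Talwar (2004), with Steiner vertices removed by Gupta (2001):

> There is an absolute constant C such that every metric d on n ≥ 2 points admits a random weighted tree T on those points with d_T ≥ d always and 𝔼d_T(u,v) ≤ C ln n · d(u,v) for all u, v.

The minimax step below follows Räcke (2008).

Let G be the undirected multigraph of non-void samples. A *scheme* chooses a tree on the vertex set of each component of G. The tree need not be a subgraph of G. For each tree edge, the scheme also chooses a simple path in G joining its endpoints. There are finitely many schemes.

Given a scheme and e_i = (x,u,v), let C_i traverse e_i and then return from v to u along the tree, with each tree edge replaced by its path. For void e_i, let C_i be empty.

Fix β. Define b by summing y − βζ along these expanded tree routes from a root in each component. Then

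$$Y(C_i)-\beta Z(C_i)=y_{e_i}-\beta\zeta_{e_i}-b(v)+b(u).$$

So (b) holds for C_i with i uniform, under every scheme and hence under every mixture of schemes.

Let load(f) be the total number of traversals of an edge f by C₁,…,C_N. Give the edges any positive lengths λ_f, and apply the quoted theorem to the shortest-path metric of each component. Some choice of trees satisfies

$$\sum_{f=(x,u,v)}d_T(u,v)\le C\ln V\sum_f\lambda_f.$$

Represent each tree edge by a shortest path in G. Since d_T ≥ d, the resulting scheme has

$$\sum_f\lambda_f\operatorname{load}(f)\le(1+C\ln V)\sum_f\lambda_f\le\kappa\sum_f\lambda_f,$$

where C₀ = C + 1. As there are finitely many schemes, such a scheme also exists for nonnegative lengths, by continuity. The minimax theorem now gives a mixture of schemes with 𝔼 load(f) ≤ κ for every f. This mixture depends only on G. Drawing a scheme from it and then a uniform i proves (a). □

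### A.2 Proof of Lemma 7

**Population loss.** Fix β ≥ 0 and b. For non-exempt t of positive probability, put ξ_x(t) = ln p_x(t) − βz_x(t) − b(t). If ω_x > 0, then

$$\mathbb E[g_{\beta,b}\mid x]=\sum_u\frac{p_x(u)}{\omega_x}\sum_v p_x(v)\min\{1,|\xi_x(v)-\xi_x(u)|\},$$

where both sums range over such tokens. Choose u whose inner sum is at most this average. Define weights q̃_x by

- q̃_x(t) = p_x(t) for exempt t;
- q̃_x(t) = p_x(t) exp(ξ_x(u) − ξ_x(t)) for non-exempt t with p_x(t) > 0 and |ξ_x(t) − ξ_x(u)| ≤ 1;
- q̃_x(t) = 0 otherwise.

Since |e^a − 1| ≤ 2|a| for |a| ≤ 1, we have ‖p_x − q̃_x‖₁ ≤ 2𝔼[g_{β,b} | x]. The normalization q_x of q̃_x satisfies (1), and TV(p_x,q_x) ≤ ‖p_x − q̃_x‖₁. If ω_x = 0, take q_x = p_x. The provider q is benign, so

$$\mathbb E\,g_{\beta,b}\ge\operatorname{dist}(p)/2\ge\varepsilon/2. \tag{4}$$

**Empirical loss.** We use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function Π, and the empirical measure P_N of N independent samples from P,

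$$\Pr\left(\sup_A\frac{P(A)-P_N(A)}{\sqrt{P(A)}}>t\right)\le4\,\Pi(2N)\,e^{-Nt^2/4}.$$

Attach an independent uniform U ∈ (0,1) to each sample, and let A_{β,b} = {(e,U) : g_{β,b}(e) > U}. By (4), each of these sets has probability at least ε/2. Membership of a point is determined by which of two affine functions of (β,b) ∈ ℝ^{V+1} are positive. Sauer's lemma therefore gives Π(2N) ≤ (4eN/(V+1))^{V+1}.

Taking t² = ε/8, the probability that some A_{β,b} has empirical measure below ε/4 is at most

$$4\left(\frac{4eN}{V+1}\right)^{V+1}e^{-\varepsilon N/32}\le\frac1{20}$$

when C₁ is large enough.

Suppose the first inequality in (2) fails, and fix (β,b) with average loss below ε/8. By Markov's inequality over the variables U, we have P_N(A_{β,b}) < ε/4 with conditional probability at least 1/2. So the first inequality fails with probability at most 1/10.

**Measurement cost.** Given x, each endpoint of the sample equals t with probability at most p_x(t). By the width hypothesis,

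$$\mathbb E\min(s_e,D)\le2\,\mathbb E_x\sum_t\min\{1,Dp_x(t)\}\le2\left(K+\frac{D\varepsilon}{2560\kappa}\right)=4K.$$

By Markov's inequality, the second inequality in (2) also fails with probability at most 1/10. □

### A.3 Proof of Theorem 2

Proceed in stages s = 1, 2, …. In stage s, consider all powers of two K ≥ 1 and 1/ε ≥ 2 with B := V/ε + K/ε² ≤ 2^s. For each such pair, run ⌊2^s/B⌋ rounds. Give the i-th round of the whole audit level α/(i(i+1)), and stop at the first flag. The levels sum to α, which proves (i).

Stage s uses at most (s+1)² pairs, each with V ≤ 2^s and 1/ε ≤ 2^s. Its round indices satisfy ln i = O(s). The cost through stage s is therefore at most 2^s·poly(s, ln(1/α)).

A round with a valid pair (K,ε) flags with probability at least 1/2. The first stage with 2^s ≥ B⌈log₂(1/δ)⌉ contains at least log₂(1/δ) such rounds, which proves (ii). If dist(p) > 0, a valid pair exists with K ≥ V. Letting δ tend to zero proves the first claim of (iii).

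If dist(p) = 0, there are benign providers q⁽ⁿ⁾ with q⁽ⁿ⁾_x → p_x for every x, since μ has full support. Fix a test's private randomness, including its draws from μ. Its flagging probability is a sum over finite reply sequences, and each term is continuous in the reply probabilities. By Fatou's lemma,

$$\Pr_p(\text{flag})\le\liminf_n\Pr_{q^{(n)}}(\text{flag})\le\alpha.\qquad\square$$

### A.4 Proof of Theorem 3: The Vocabulary Term

We construct two random providers that are hard to distinguish while the observed token pairs form a shallow forest. Arguments based on cycle-free views go back to Goldreich and Ron (2002).

**Two type graphs.** Let d = ⌈ln V⌉ and R = 12d.

- Γ₀ consists of two internally disjoint directed paths of length 6d, with a common start and a common end.
- Γ₁ consists of two such paths of length 3d, together with 2d disjoint directed triangles.

Both graphs have R vertices and R arcs, and every vertex meets two arcs.

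*Every oriented tree of diameter less than d has the same number of homomorphisms into Γ₀ and Γ₁.* To see this, root the tree and unroll each underlying cycle of Γ_i into an infinite path. The number of homomorphisms sending the root to a given vertex depends only on the orientations within d−1 steps of that vertex. Each Γ_i has one source and one sink, at distance at least 3d. Vertices at distance less than d from these correspond between the two graphs, with identical patterns. Every other vertex sees a directed path and contributes exactly one homomorphism. The totals therefore agree.

**The providers.** Reserve two dummy tokens, and put W = V−2 and w = W/R. Under hypothesis i, give each remaining token an independent uniform type in Γ_i. Condition on the event 𝒜 that every type has between w/2 and 2w tokens. By Chernoff's bound, Pr(𝒜) → 1 as V → ∞.

Let E be the set of ordered token pairs whose types form an arc. On 𝒜, we have Rw²/4 ≤ |E| ≤ 4Rw².

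Take z = 0 and let μ be uniform on a large finite set. Make each context independently *active* with probability θ = 1152ε. An active context receives a uniform pair (u,v) ∈ E, and returns u and v with probabilities 1/3 and 2/3. An inactive context returns a uniform dummy token. All supports have size two.

Γ₀ has a height function that rises by one along every arc. Taking b(t) to be ln 2 times the height of the type of t shows that the provider under hypothesis 0 is benign.

**Distance under hypothesis 1.** Take enough contexts that, with probability at least 0.9, every pair in E is assigned to at least a θ/(2|E|) fraction of them. Fix a benign q with bias b, and call (u,v) ∈ E *violated* if b(v) ≤ b(u). On a context with a violated pair, either q_x(u) = 0 or q_x(v) ≤ 1/2. In both cases TV(p_x,q_x) ≥ 1/6.

Every directed triangle of tokens contains a violated pair. A type triangle with class sizes n₁, n₂, n₃ therefore has at least n₁n₂n₃/max(n₁,n₂,n₃) ≥ w²/4 violated pairs. There are R/6 type triangles, so

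$$\operatorname{dist}(p)\ge\frac{Rw^2}{24}\cdot\frac{\theta}{8Rw^2}\cdot\frac16=\varepsilon.$$

**Indistinguishability.** Put k = ⌊c₁w⌋ for a small absolute constant c₁ > 0. Let P_i be the law, under hypothesis i, of a sequence of k independent uniform pairs from E. Define the weight

$$F_i(\mathbf e)=\Pr(\mathbf e\in E^k)\,(Rw^2)^{-k},$$

where the types are *not* conditioned on 𝒜.

Call a sequence *good* if its pairs are distinct and form a forest with no path of d edges. For a good sequence, Pr(**e** ∈ E^k) is the product, over its trees T, of hom(T,Γ_i)/R^{|T|}, where |T| counts vertices. Hence F₀ = F₁ on good sequences.

We next compare F_i with P_i. Let n_a be the size of type a, and put Δ = Σ_a (n_a − w)². Expand |E| = Σ_{(a,a′)} n_a n_{a′} about w. Every type meets two arcs, so the linear terms cancel and ||E| − Rw²| ≤ Δ. Therefore

$$\|P_i-F_i\|_1\le\mathbb E\left|\frac{\mathbf 1_{\mathcal A}}{\Pr(\mathcal A)}-\left(\frac{|E|}{Rw^2}\right)^k\right|\le2\Pr(\mathcal A^c)+\mathbb E\left[e^{c_1\Delta/W}-1\right].$$

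We have 𝔼√Δ ≤ √W, and changing one token's type changes √Δ by at most √2. The bounded differences inequality gives Pr(√(Δ/W) ≥ 1+t) ≤ e^{−t²}. The last expectation thus tends to zero with c₁, uniformly in V.

It remains to show that sequences are usually good. Given types satisfying 𝒜, each token has at most 4w neighbours. Any j specified pairs occur at distinct positions with probability at most (4k/(Rw²))^j. Put λ = 16k/W ≤ 16c₁/R. Counting a repeated pair as a cycle of length two, a union bound over cycles and paths gives

$$P_0(\text{not good})\le\frac R4\sum_{j\ge2}\lambda^j+W\lambda^d,$$

which tends to zero as V → ∞. For small c₁ and large V, it follows that

$$\operatorname{TV}(P_0,P_1)\le P_0(\text{not good})+\|P_0-F_0\|_1+\|P_1-F_1\|_1\le0.1.$$

**Conclusion.** Help the auditor by revealing all of p_x at the first query to x. However it chooses contexts, the successive activity indicators are independent Bernoulli(θ) variables. They are independent of the sequence of active pairs, whose first k terms have law P_i.

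With at most k/(10θ) queries, more than k active contexts are seen with probability at most 0.1. The flagging probabilities under the two hypotheses then differ by at most 0.2. A valid test requires a difference of at least 0.9² − 0.1. It therefore needs more than k/(10θ) = Ω(V/(ε ln V)) queries. □

**Remark.** This construction uses hidden truncation that varies with the context, which goes beyond the standard rules. The next one uses only logit bias and top-k under the null.

### A.5 Proof of Theorem 3: The Width Term

**The providers.** We use paired perturbations in the style of Paninski (2008). Let m = ⌊min(K,√V)/2⌋ + 1 and θ = 16ε ≤ 1/2. Take m equally likely contexts. For each pair {i,j} of contexts, take two tokens ({i,j},+1) and ({i,j},−1). This uses m(m−1) ≤ V tokens.

Let z_i equal 0 on the 2(m−1) ≤ K tokens involving i, and −10 elsewhere. For signs σ_{ij}, set

$$p_i(\{i,j\},s)=\frac{1+s\theta\sigma_{ij}}{2(m-1)}.$$

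Under hypothesis P, the signs are uniform subject to σ_{ij} = σ_{ji}. This provider is untampered: it uses temperature one, bias ln(1 + sθσ_{ij}), and top-k with k = 2(m−1). Under hypothesis Q, all the signs are independent and uniform.

**Distance under Q.** Suppose σ_{ij} ≠ σ_{ji}. Consider the four probabilities that contexts i and j assign to their two shared tokens. Any benign q differs from p by at least θ/(2(m−1)) in one of them. Otherwise all four would be positive under q, and the two contexts would favour opposite tokens, contradicting (1).

With probability at least 1/2, at least m(m−1)/4 pairs disagree. In that case dist(p) ≥ θ/16 = ε. A valid test thus separates P from Q by at least 0.45 − 0.1 = 0.35. By Pinsker's inequality, its transcript laws satisfy

$$\operatorname{KL}(Q\|P)\ge0.245. \tag{5}$$

**Information in one query.** Put a = artanh θ. Let u_{ij} be a times the sum of the signs of past replies to context i that named {i,j}. The posterior mean of σ_{ij} is tanh u_{ij} under Q and tanh(u_{ij} + u_{ji}) under P. For all real u and v,

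$$(\tanh(u+v)-\tanh u)^2\le4\,\frac{\cosh v-1}{\cosh v+1}\le2\ln\cosh v.$$

The first inequality follows from 2 cosh(u+v) cosh u ≥ 1 + cosh v. The second is ln x ≥ 2(x−1)/(x+1) for x ≥ 1.

The KL divergence between random signs with means η and η′ is at most (η−η′)²/(1−η′²). A reply to context i names a uniform j ≠ i, and its sign has mean θ times the posterior mean. The query therefore contributes conditional divergence at most

$$\frac{8\theta^2}{3(m-1)}\ln\Phi_i,\qquad\text{where }\ \Phi_i=\prod_{j\ne i}\cosh u_{ji}. \tag{6}$$

**Controlling adaptivity.** A query changes Φ_i only if it is sent to some j ≠ i and the reply names {i,j}. This has conditional probability at most 1/(m−1). When it happens, the expected multiplier under Q is

$$\cosh a\,(1+\theta^2\tanh^2u_{ji})\le\frac{1+\theta^2}{\sqrt{1-\theta^2}}\le1+2\theta^2.$$

Suppose the test makes n queries, padding if it stops early, and put γ = nθ²/(m−1). At every step, 𝔼_Q Φ_i ≤ e^{2γ} for each i. Jensen's inequality then gives 𝔼_Q max_i ln Φ_i ≤ ln m + 2γ. Summing (6) by the chain rule,

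$$\operatorname{KL}(Q\|P)\le\tfrac83\,\gamma\,(\ln m+2\gamma).$$

This contradicts (5) if γ ≤ 1/(20 ln m). Hence

$$n>\frac{m-1}{20\,\theta^2\ln m}=\Omega\!\left(\frac{\min(K,\sqrt V)}{\varepsilon^2\ln V}\right).$$

The larger of this bound and that of Appendix A.4 is at least half their sum, which proves Theorem 3. □
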